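# STATIONARY POLICIES IN COUNTABLE STATE DYNAMIC PROGRAMMING WITH SHIFT-ADDITIVE PAYOFFS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study a decision model $\mathcal M=(X,A(\cdot),p,r,F)$ with the following components: (i) a countable set $X$ of states; (ii) nonempty action sets $A(x)$ in a measurable space; (iii) transition probabilities $p(z|x,a)$; (iv) rewards $r(x,a)\in[-\infty,\infty)$; (v) a measurable payoff $F$ on trajectories, with values in $[-\infty,\infty]$, which is *shift-additive*:

$$F(x_0a_0x_1a_1\ldots)=r(x_0,a_0)+F(x_1a_1\ldots).\tag{1.1}$$

A sum containing the term $-\infty$ is taken to be $-\infty$.

Put $R_n=\sum_{i<n}r(x_i,a_i)$. The total rewards $\liminf R_n$ and $\limsup R_n$ satisfy (1.1). For $r\equiv0$, so does every shift-invariant function. Examples are the pathwise average $\liminf n^{-1}\sum_{i<n}f(x_i,a_i)$, the gambling payoff $\limsup f(x_n)$, and the indicator of any invariant event.

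By a policy we mean a nonrandomized, possibly history dependent policy. The set of policies is $\Pi$, and $S\subseteq\Pi$ is the set of stationary ones. A policy $\pi$ and an initial state $x$ determine a measure $P^\pi_x$ on trajectories, with expectation $E_x^\pi$. We write $f^+=\max(f,0)$, and $I_Y$ for the indicator of $Y$. All our results assume (1.1) and the following condition.

**CONDITION 1.1.** $\ \sup_{\pi\in\Pi}E^\pi_xF^+<\infty$ for every $x\in X$.

Put

$$w^\pi(x)=E^\pi_xF,\qquad v=\sup_{\pi\in\Pi}w^\pi,\qquad s=\sup_{\varphi\in S}w^\varphi,$$

$$P^af(x)=\sum_zp(z|x,a)f(z),\qquad T^af(x)=r(x,a)+P^af(x),\qquad Tf(x)=\sup_{a\in A(x)}T^af(x).$$

Let $X_*=\{x:s(x)>-\infty\}$. Let $Z$ consist of those $x\in X_*$ at which the supremum defining $s(x)$ is attained, and let $N=X_*\setminus Z$.

We speak of the *classical case* when $F=\liminf R_n$ and the general convergence condition holds, that is, $E^\pi_x\sum_i r^+(x_i,a_i)<\infty$ for all $x$ and all policies, randomized ones included. The supremum $u^*(x)$ of these expectations is then finite (see [4, §1]), so Condition 1.1 holds. Ornstein's theorem on nonnegative rewards [11] was extended to this case as follows.

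**THEOREM W** (a special case of van der Wal [12]). *In the classical case with finite action sets, every $\varepsilon>0$ admits $\varphi\in S$ with $w^\varphi\ge v-\varepsilon u^*$. In particular $s=v$.*

**THEOREM FS** (Fainberg and Sonin [4, Theorems 2.1 and 2.2]). *In the classical case $s=Ts$. Let $l\ge0$ be finite, and suppose that $l>0$, $l\ge s$ and $l\ge\sup_aP^al$ on $N$. Then every $\varepsilon>0$ admits $\varphi\in S$ with $w^\varphi\ge s-\varepsilon l$.*

Later work on the total reward criterion refined the weight $l$ and treated other classes of policies; see [1, 3, 5] and the survey [6]. For other payoffs the closest result we know is the following.

**THEOREM KMST** (Kiefer, Mayr, Shirmohammadi and Totzke [8, Theorem 7]). *Let $r\equiv0$ and let $F$ be the indicator of an invariant event. If $s=v$, then every $\varepsilon>0$ admits $\varphi\in S$ with $w^\varphi\ge v-\varepsilon$.*

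Thus Theorem FS allows $s<v$ but concerns one criterion, while Theorem KMST covers many criteria but requires $s=v$. That equality often fails, for instance for Büchi and mean payoff objectives [7, 10].

We remove both restrictions. For every shift-additive payoff satisfying Condition 1.1, the function $s$ solves the optimality equation, and a single stationary policy approximates it at all states, within $\varepsilon$ times an explicit weight. If $F$ is bounded above, the weight is $1$. Theorems FS and KMST, as stated above, are special cases.

The proof in [4] rests on the equality $s=v$ for finite action sets, which is false here. Indeed, take one state and two actions, and let $F$ be the indicator that both actions are used infinitely often. Then $s=0$ and $v=1$. Moreover, a trajectory that alternates forever between two good policies may have an arbitrarily bad payoff. Our main step is to combine two stationary policies into one which almost surely stops alternating.

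## 2. Results

For real $t$ put

$$d_t(x)=\sup_{\pi\in\Pi}E^\pi_x(F-t)^+,\qquad d(x)=\lim_{t\to\infty}d_t(x).$$

These functions are finite. The equality $d(x)=0$ means that $F^+$ is uniformly integrable with respect to the measures $P_x^\pi$.

Let $S_0$ be the set of $\theta\in S$ such that $\inf_nE^\theta_x[R_n+s(x_n)]>-\infty$ for all $x\in X_*$. Let $L$ be the class of functions $l:X\to[0,\infty)$ with three properties:

(i) $l>0$ on $N$ and $l=0$ outside $N$;

(ii) $P^al(x)\le l(x)$ whenever $x\in N$ and $r(x,a)>-\infty$;

(iii) for all $\theta\in S_0$, $x\in X_*$ and real $b$,

$$\lim_{K\to\infty}\liminf_{n\to\infty}E^\theta_x\Big[\big(R_n+s(x_n)-\max(F,b)-Kl(x_n)\big)^+;\ x_n\in N\Big]=0.$$

Property (iii) is a weighted relative of the equalizing property of Dubins and Savage [2]. It says that $l$ controls the amount by which the value promised at a late time exceeds the payoff received. The main result is the following.

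**THEOREM 2.1.** *Assume (1.1) and Condition 1.1. Given $l\in L$ and $\varepsilon>0$, one can find $\theta\in S$ with*

$$w^\theta\ge s-\varepsilon l.$$

*The class $L$ always contains $(1+d)I_N$. Hence some $\theta\in S$ satisfies $w^\theta=s$ on $Z$ and*

$$w^\theta\ge s-\varepsilon(1+d)\quad\text{on }X.\tag{2.1}$$

The proof has three parts. First we prove a separation lemma for two Markov kernels. Next we use it to merge two stationary policies. Finally we fix the actions on larger and larger sets, following the scheme of [11] and [4]. The merging step and (2.1) also give the optimality equation.

**THEOREM 2.2.** *Under the same assumptions, $s=Ts$.*

The next statement shows that these theorems contain Theorem FS, whose weight $l$ may be replaced by $lI_N$.

**PROPOSITION 2.3.** *In the classical case, a function $l$ with properties (i) and (ii) belongs to $L$ if*

$$\lim_{K\to\infty}\liminf_{n\to\infty}E^\theta_x\big[(s(x_n)-Kl(x_n))^+;\ x_n\in N\big]=0,\qquad\theta\in S_0,\ x\in X_*.\tag{2.2}$$

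*This holds if $l\ge s$ on $N$. It also holds if $l\ge e$ on $N$, where $e(x)=\sup_{\theta\in S_0}\limsup_nE^\theta_xs(x_n)$.*

The idea of majorizing late expected values of $s$, rather than $s$ itself, belongs to the work that followed [4]; see [5, 6]. Condition (2.2) replaces majorization by uniform integrability relative to $l$.

These three statements are proved in Section 4. We now derive some consequences.

**COROLLARY 2.4** (cf. Theorem KMST). *If $F$ is bounded above, then every $\varepsilon>0$ admits $\theta\in S$ with $w^\theta\ge s-\varepsilon$.*

**PROOF.** Here $d=0$. □

This applies to the probability of any invariant event, whether or not $s=v$. It also applies to the expected pathwise average of any function bounded above, with no recurrence or compactness assumptions. The lower limit of *expected* averages is a different criterion and is not covered.

**COROLLARY 2.5** (cf. Ornstein [11]). *If $r\ge0$ and $F\ge0$, then every $\varepsilon>0$ admits $\theta\in S$ with $w^\theta\ge(1-\varepsilon)s$.*

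**PROOF.** Take $l=sI_N$. States with $s(x)=0$ lie in $Z$, which gives (i). Theorem 2.2 gives (ii). Since $F\ge R_n$, the integrand in (iii) vanishes for $K\ge1$. □

**COROLLARY 2.6.** *Let $m$ be the supremum of $w^\pi$ over Markov policies. Every $\varepsilon>0$ admits a Markov policy $\sigma$ with $w^\sigma\ge m-\varepsilon(1+d)$.*

**PROOF.** Add the time to the state. Stationary policies of the new model are Markov policies of the old one. At $(x,n)$ the new functions $s$ and $d$ equal $m(x)$ and $d(x)$. Apply (2.1). □

The last corollary shows that sufficiency of stationary policies in a given model survives countable suprema of invariant payoffs, and in particular countable unions of invariant events.

**COROLLARY 2.7.** *Fix $X$, $A(\cdot)$ and $p$, and let $r\equiv0$. Let $F_1,F_2,\ldots$ be uniformly bounded invariant payoffs whose value functions satisfy $s_j=v_j$. Then for $F=\sup_jF_j$ every $\varepsilon>0$ admits $\theta\in S$ with $w^\theta\ge v-\varepsilon$.*

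**PROOF.** Fix $\pi$ and $x$. By Theorem 2.2, $s(x_n)$ is a bounded supermartingale. Also

$$E^\pi_x(F_j\mid x_0,\ldots,x_n)\le v_j(x_n)=s_j(x_n)\le s(x_n).$$

Letting $n\to\infty$ and taking the supremum over $j$ gives $F\le\lim s(x_n)$ almost surely. Hence $w^\pi(x)\le s(x)$, so $s=v$. Apply Corollary 2.4. □

Section 5 shows that it is not enough to impose Condition 1.1 on stationary policies. It also shows that $1+d$ in (2.1) cannot be replaced by a sublinear function of $d$, and that the summand $1$ cannot be omitted.

## 3. Preliminary results

Markov times refer to the sequence of states. An expression evaluated at a Markov time $\tau$ counts as zero on $\{\tau=\infty\}$. Two policies *agree before* $\tau$ if they choose the same action after each history $x_0\ldots x_n$ with $n<\tau$. Their measures then coincide up to time $\tau$, and on $\{\tau=\infty\}$.

Write $\pi[x_0\ldots x_n]$ for the continuation of $\pi$ after the given history, regarded as a policy starting at $x_n$. By (1.1),

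$$E^\pi_x(F\mid x_0,\ldots,x_\tau)=R_\tau+w^{\pi[x_0\ldots x_\tau]}(x_\tau)\quad\text{on }\{\tau<\infty\}.\tag{3.1}$$

We set $d_{+\infty}=0$.

**LEMMA 3.1.** *If $\sigma$ and $\pi$ agree before $\tau$, then*

$$E^\sigma_x[(F-t)^+;\tau<\infty]\le E^\pi_xd_{t-R_\tau}(x_\tau)\le d_t(x).$$

*If $r(x,a)>-\infty$, then $P^ad_{t-r(x,a)}(x)\le d_t(x)$ and $P^ad(x)\le d(x)$.*

**PROOF.** The continuations of $\sigma$ may be chosen separately for the countably many histories stopped at $\tau$. By (1.1), the supremum of the first expectation over these choices equals the second expectation. This gives both inequalities. For the remaining assertions take $\tau=1$, and then let $t\to\infty$. □

Since $v\le t+d_t$ for all $t$, we have $(R_n+v(x_n))^+\le d_{-R_n}(x_n)$. Hence for every $f\le v$ the quantities $T^af(x)$ and $E^\pi_x[R_n+f(x_n)]$ are well defined and less than $+\infty$.

**LEMMA 3.2.** *Let $\rho_1\le\rho_2\le\ldots$ be Markov times, and let $\pi_k$ agree with $\pi$ before $\rho_k$. If $E^\pi_x(1+d)(x_{\rho_k})\to0$, then*

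$$w^\pi(x)\ge\limsup_kw^{\pi_k}(x).$$

**PROOF.** For $j\le k$ and $t>0$, Lemma 3.1 gives

$$w^{\pi_k}(x)\le E^\pi_x[F;\rho_k=\infty]+tP^\pi_x(\rho_k<\infty)+E^\pi_xd_{t-R_{\rho_j}}(x_{\rho_j}).$$

The events $\{\rho_k=\infty\}$ increase to an event of probability one. So, as $k\to\infty$, the first term tends to $w^\pi(x)$, even if this is $-\infty$, and the second tends to zero. As $t\to\infty$, the limit of the third term is at most $E^\pi_xd(x_{\rho_j})$, by dominated convergence and Lemma 3.1. Finally let $j\to\infty$. □

The next lemma separates two Markov kernels. It does not involve $F$. Sets with a high probability of remaining safe, together with Lévy's zero-one law, are familiar tools for co-Büchi objectives; see [9]. Here two such sets have to be made compatible.

**LEMMA 3.3.** *Consider a countable model with $A(x)\subseteq\{0,1\}$ and finite costs $c(x,j)\ge0$. Let $\varepsilon>0$, and let $Q_0,Q_1$ be sets of states, possibly overlapping, with $j\in A(x)$ for $x\in Q_j$. Suppose that:*

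*(a) from each state of $Q_j$, using action $j$ until the first exit from $Q_j$ has expected cost at most $\varepsilon$;*

*(b) from each state there is a policy of expected total cost at most $\varepsilon$ under which, with probability at least $1/2$, there is $j$ such that $x_n\in Q_j$ and $a_n=j$ for all large $n$.*

*Then there are disjoint sets $B_j\subseteq Q_j$ and a stationary policy $\theta$, equal to $j$ on $B_j$, with the following properties. From every state its expected total cost is at most $72\varepsilon$, and it gives probability one to the event*

$$W=\{x_n\in B_0\text{ for all large }n\}\cup\{x_n\in B_1\text{ for all large }n\}.$$

**PROOF.** Define successively, first for $j=0$ and then for $j=1$,

$$Q_0'=Q_0,\qquad Q_1'=Q_1\setminus B_0,\qquad B_j=\{x:\alpha_j(x)\ge1/2\},$$

where $\alpha_j(x)$ is the probability of remaining in $Q'_j$ at all times $n\ge0$ when action $j$ is used from $x$. Thus $B_j\subseteq Q_j'$, and the two sets are disjoint. Put $B=B_0\cup B_1$. Under any policy, almost surely,

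$$x_n\in Q_j'\text{ and }a_n=j\text{ for all large }n\quad\Longrightarrow\quad x_n\in B_j\text{ for all large }n.\tag{3.2}$$

Indeed, consider the event that $x_n\in Q'_j$ and $a_n=j$ for all $n\ge m$. Its conditional probability at time $n\ge m$ is at most $\alpha_j(x_n)$, and by Lévy's law it tends to one on that event.

By (3.2), the event in (b) almost surely entails a visit to $B$. For $j=1$, note that a trajectory in that event which avoids $B_0$ is eventually in $Q_1'$. So for each state $y$ there is $m(y)\ge1$ such that the policy in (b) reaches $B$ by time $m(y)$ with probability at least $1/3$.

Now restrict the model by allowing only action $j$ on $B_j$. In the restricted model we define a policy that proceeds in rounds. A round starting at $y$ has three phases.

1. Follow the policy in (b) until $B$ is reached or $m(y)$ steps have been made.
2. If the state is now in $B_0$, use action $0$ until the process leaves $Q_0$ or enters $B_1$.
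3. If the state is now in $B_1$, use action $1$ until the process leaves $Q_1'$.

Each round takes at least one step and respects the restriction. Given the past, its expected cost is at most $3\varepsilon$, and it lasts forever with probability at least $\frac13\cdot\frac12\cdot\frac12=\frac1{12}$. Hence the expected total cost is at most $36\varepsilon$, and almost surely some round lasts forever. By (3.2), $W$ has probability one.

To obtain a stationary policy, we express the probability of $W$ as a total reward. For $z\in B_j$ let $\omega(z)$ be the probability of never leaving $B_j$. In the restricted model it does not depend on the policy. Put $\omega=0$ outside $B$, and

$$q(x,a)=\sum_z p(z|x,a)\,\omega(z)\,I\{x\text{ and }z\text{ do not lie in the same }B_j\}.$$

Decompose $W$ according to the time at which the final stay in $B_0$ or $B_1$ begins. For every policy of the restricted model, even a randomized one, this gives

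$$P^\pi_x(W)=\omega(x)+E^\pi_x\sum_{n\ge0}q(x_n,a_n).$$

With the rewards $q-c/(144\varepsilon)$ we are therefore in the classical case, and $u^*\le1$. The policy built from rounds earns at least $3/4-\omega(x)$. Apply Theorem W with error $1/4$. It gives a stationary $\theta$ such that, for all $x$,

$$P^\theta_x(W)-\frac1{144\varepsilon}E^\theta_x\sum_{n\ge0}c(x_n,a_n)\ge\frac12.$$

The cost bound follows. Also $P^\theta_x(W)\ge1/2$ for all $x$. Since $W$ is invariant, Lévy's law gives $P^\theta_{x_n}(W)\to I_W$ almost surely. Hence $P^\theta_x(W)=1$. □

The following merging lemma takes over the role played in [4] by the equality $s=v$ for finite action sets.

**LEMMA 3.4.** *Let $\varphi,\psi\in S$ and $D\subseteq X$. Let $\chi$ follow $\psi$ before the first time $n\ge0$ with $x_n\in D$, and $\varphi$ from that time on. There is a function $V\le v$ with*

$$V\ge\max(w^\varphi,w^\chi),\qquad V(x)\ge T^{\varphi(x)}V(x)\quad(x\in X),$$

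*such that every $\varepsilon>0$ admits $\theta\in S$ satisfying*

$$\theta=\varphi\text{ on }D,\qquad\theta(x)\in\{\varphi(x),\psi(x)\}\text{ on }X,\qquad w^\theta\ge V-\varepsilon(1+d).$$

*In particular $V\le s$.*

**PROOF.** *Definition of $V$.* Give the action $\varphi(x)$ the label $0$, available everywhere. Give $\psi(x)$ the label $1$, available outside $D$. We distinguish the labels even where the actions coincide, and regard $\varphi$ and $\chi$ as rules for choosing labels.

Let $\Sigma$ consist of the rules whose continuation at some Markov time $\tau$, finite on *every* sequence of states, is $\varphi$ or $\chi$. The choice between the two may depend on the history. Continuations of members of $\Sigma$ belong to $\Sigma$. So does a rule that makes one step and then follows a member of $\Sigma$ depending on the new state. Put $V=\sup_{\pi\in\Sigma}w^\pi$. Then $\max(w^\varphi,w^\chi)\le V\le v$, and $V(x)\ge T^jV(x)$ for each available label $j$.

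On $X'=\{V>-\infty\}$ put $c(x,j)=V(x)-T^jV(x)$. Call an available label *usable* if $c(x,j)<\infty$. A usable label has finite reward and keeps the process in $X'$. If $\pi\in\Sigma$ and $w^\pi(x)>-\infty$, then the first label $j$ of $\pi$ is usable, and

$$V(x)-w^\pi(x)=c(x,j)+\sum_zp(z|x,j)\big(V(z)-w^{\pi[xz]}(z)\big).\tag{3.3}$$

In particular each state of $X'$ has a usable label.

*Change of measure.* We apply Doob's transformation with $\lambda=1+d$. The transformed model has states $X'\cup\{\partial\}$. On $X'$ its actions are the usable labels, and

$$\tilde p(z|x,j)=p(z|x,j)\frac{\lambda(z)}{\lambda(x)},\qquad\tilde c(x,j)=\frac{c(x,j)}{\lambda(x)}.$$

By Lemma 3.1 these probabilities have sum at most one. The remaining mass goes to the absorbing state $\partial$, which has the single label $0$ and zero cost. The transformation multiplies the probability of a history $x_0\ldots x_n$ in $X'$ by $\lambda(x_n)/\lambda(x_0)$.

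For $\pi\in\Sigma$ with $w^\pi(x)>-\infty$ put

$$G_n=\frac{V(x_n)-w^{\pi[x_0\ldots x_n]}(x_n)}{\lambda(x_n)},$$

with $G_n=0$ at $\partial$. By (3.3), $G_n+\sum_{i<n}\tilde c(x_i,a_i)$ is a nonnegative martingale in the transformed model. We check the hypotheses of Lemma 3.3 for

$$Q_0=\{\partial\}\cup\{x\in X':V(x)-w^\varphi(x)\le\varepsilon\lambda(x)\},$$

$$Q_1=\{x\in X'\setminus D:V(x)-w^\chi(x)\le\varepsilon\lambda(x)\}.$$

Label $j$ is usable on $Q_j$. The martingales for $\pi=\varphi$ and $\pi=\chi$ give (a).

Hypothesis (b) is trivial at $\partial$. For $x\in X'$ choose $\pi\in\Sigma$ with $G_0\le\varepsilon/2$. Its expected cost is at most $\varepsilon/2$. By the maximal inequality, $\sup_nG_n\le\varepsilon$ with probability at least $1/2$. Since $\tau$ is finite on every sequence, one of three things happens on this event: the process reaches $\partial$; the continuation is eventually always $\varphi$; or it is eventually always $\chi$, with no further visit to $D$. In the first two cases the process eventually stays in $Q_0$ with label $0$. In the third it eventually stays in $Q_1$ with label $1$. This proves (b).

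*Return to the original model.* Take $B_0,B_1,\theta$ from Lemma 3.3, and put $\theta=\varphi$ outside $X'$. Fix $x\in X'$. Undoing the transformation gives $E^\theta_x\sum_ic(x_i,a_i)\le72\varepsilon\lambda(x)$. Therefore

$$E^\theta_x[R_n+V(x_n)]\ge V(x)-72\varepsilon\lambda(x).$$

Let $\pi_n$ follow $\theta$ for $n$ steps. After that it follows $\varphi$ if $x_n\in B_0$, follows $\chi$ if $x_n\in B_1$, and otherwise follows a policy worth at least $V(x_n)-\varepsilon$. By (3.1) and $E^\theta_x\lambda(x_n)\le\lambda(x)$,

$$w^{\pi_n}(x)\ge V(x)-73\varepsilon\lambda(x).$$

Let $\rho_n$ be the first $m\ge n$ for which $\{x_n,\ldots,x_m\}$ is contained in neither $B_0$ nor $B_1$. These times are nondecreasing. Since $B_1\cap D=\emptyset$, the policies $\pi_n$ and $\theta$ agree before $\rho_n$. As $W$ has probability one in the transformed model,

$$E^\theta_x\lambda(x_{\rho_n})\le\lambda(x)\tilde P^\theta_x(\rho_n<\infty)\to0.$$

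Lemma 3.2 gives $w^\theta(x)\ge V(x)-73\varepsilon\lambda(x)$. Outside $X'$ this is trivial. It remains to replace $\varepsilon$ by $\varepsilon/73$. □

We can now prove counterparts of Lemmas 3.8, 3.11 and 4.2 of [4]. To *freeze* $\varphi$ on $D$ means to replace $A(x)$ by $\{\varphi(x)\}$ for $x\in D$. This preserves (1.1) and Condition 1.1.

**LEMMA 3.5.** *(a) If $Y\subseteq X_*$ is finite and $\delta>0$, some $\psi\in S$ satisfies $w^\psi\ge s-\delta$ on $Y$.*

*(b) If $\varphi\in S$ and $w^\varphi(x)>-\infty$, then $T^{\varphi(x)}s(x)\le s(x)$.*

*(c) Let $l\ge0$ be finite, with $P^al(x)\le l(x)$ whenever $x\in X_*$ and $r(x,a)>-\infty$. Let $\varphi\in S$ satisfy $w^\varphi\ge s-l$ on $D\subseteq X_*$. After $\varphi$ is frozen on $D$, the stationary value $s'$ satisfies $s'\ge s-l$.*

**PROOF.** (a) For each $y\in Y$ choose a stationary policy worth at least $s(y)-\delta/2$ at $y$. Merge these policies one after another by Lemma 3.4 with $D=\emptyset$, losing at most $\delta/(2|Y|)$ on $Y$ each time.

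(b) Put $a=\varphi(x)$. Since $w^\varphi\le s\le v$ and $w^\varphi(x)$ is finite, the series $P^aw^\varphi(x)$ and $P^as(x)$ converge absolutely. Take $Y,\delta,\psi$ as in (a). Lemma 3.4 with $D=\emptyset$ gives

$$s(x)\ge T^aV(x)\ge r(x,a)+\sum_{z\in Y}p(z|x,a)s(z)+\sum_{z\notin Y}p(z|x,a)w^\varphi(z)-\delta.$$

Let $Y$ increase to $X_*$ and let $\delta\to0$.

(c) Let $x\in X_*$, and take any $\psi\in S$ with $w^\psi(x)>-\infty$. Under $P^\psi_x$ the process stays in $X_*$ and receives finite rewards, so $l(x_n)$ is a supermartingale. Let $\tau$ be the hitting time of $D$, and let $\chi$ be as in Lemma 3.4. On $D$ we have $w^\varphi\ge w^\psi-l$. Hence, by (3.1),

$$w^\chi(x)\ge w^\psi(x)-E^\psi_xl(x_\tau)\ge w^\psi(x)-l(x).$$

Lemma 3.4 gives $s'\ge w^\chi$. Take the supremum over $\psi$. □

Put $c^\varphi(z)=s(z)-T^{\varphi(z)}s(z)$ wherever $w^\varphi(z)$ is finite. The set of such states is closed under $\varphi$, and $0\le c^\varphi<\infty$ on it by (b). Since $w^\varphi(z)=T^{\varphi(z)}w^\varphi(z)$, the process

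$$s(x_n)-w^\varphi(x_n)+\sum_{i<n}c^\varphi(x_i)\tag{3.4}$$

is a nonnegative $P^\varphi_x$-martingale whenever $w^\varphi(x)>-\infty$. In particular $(s-w^\varphi)(x_n)$ is then a nonnegative supermartingale.

## 4. The proofs of Theorems 2.1 and 2.2 and Proposition 2.3

We first deal with $Z$, by the argument of [4, Lemma 4.4].

**LEMMA 4.1.** *There is $\zeta\in S$ under which $Z$ is closed and $w^\zeta=s$ on $Z$.*

**PROOF.** List the states of $Z$ as $z_1,z_2,\ldots$, and choose $\psi_i\in S$ with $w^{\psi_i}(z_i)=s(z_i)$. Let $\Gamma_i$ be the set of states reachable from $z_i$ under $\psi_i$, including $z_i$. The martingale (3.4) for $\psi_i$ starts at zero. Hence $w^{\psi_i}=s$ on $\Gamma_i$, and $\Gamma_i\subseteq Z$.

Put $\zeta=\psi_i$ on $\Gamma_i\setminus\bigcup_{j<i}\Gamma_j$, and define $\zeta$ arbitrarily outside $Z$. Then $Z$ is closed under $\zeta$. From a state of $\Gamma_i$, the policy $\zeta$ follows $\psi_i$ until it reaches $\Gamma_i\cap\bigcup_{j<i}\Gamma_j$. By induction on $i$, both policies are worth $s$ there. So (3.1) gives $w^\zeta=w^{\psi_i}=s$ on $\Gamma_i$. □

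**LEMMA 4.2.** *Let $l$ have properties (i) and (ii), and let $\varepsilon>0$. There are $\theta,\varphi_1,\varphi_2,\ldots\in S$ and sets $D_k\subseteq X_*$ such that:*

*(a) each $x\in X_*$ lies in all but finitely many $D_k$, and $\theta=\zeta$ on $Z$;*

*(b) $\theta=\varphi_k$ and $w^{\varphi_k}\ge s-\varepsilon l$ on $D_k$;*

*(c) $E^\theta_xl(x_{\rho_k})\to0$ for $x\in X_*$, where $\rho_k$ is the first exit time from $D_k$.*

**PROOF.** Freeze $\zeta$ on $Z$ and call the result $\mathcal M_0$. Its stationary value $s_0$ equals $s$, by Lemma 3.5(c) with the zero function. In $\mathcal M_0$ the inequality in (ii) holds on all of $X_*$, and every policy is worth $s$ on $Z$.

Put $\varepsilon_k=2^{-k}\varepsilon$, and take finite sets $Y_k$ increasing to $X_*$. Suppose that $\mathcal M_{k-1}$ has been obtained from $\mathcal M_0$ by freezing, and that its stationary value satisfies

$$s_{k-1}\ge s-(\varepsilon_1+\dots+\varepsilon_{k-1})l.\tag{4.1}$$

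By Lemma 3.5(a), this model has a stationary policy $\varphi_k$ for which $g_k=s_{k-1}-w^{\varphi_k}$ is at most $\varepsilon_kl/k$ on $Y_k\cap N$. On $Z$ we have $g_k=0$. Put

$$D_k=\{x\in X_*:g_k(x)\le\varepsilon_kl(x)\}\supseteq Y_k\cup Z,$$

and obtain $\mathcal M_k$ by freezing $\varphi_k$ on $D_k$. Lemma 3.5(c), applied in $\mathcal M_{k-1}$, gives $s_k\ge s_{k-1}-\varepsilon_kl$. So the induction continues.

A frozen action is never changed. We may therefore define $\theta=\varphi_k$ on $D_k$, and arbitrarily outside $X_*$. Assertions (a) and (b) follow from the construction and (4.1).

For $x\in Y_k$, the process $g_k(x_n)$ is a nonnegative $P^{\varphi_k}_x$-supermartingale, by (3.4) in $\mathcal M_{k-1}$. Hence

$$E^\theta_xl(x_{\rho_k})=E^{\varphi_k}_xl(x_{\rho_k})\le\varepsilon_k^{-1}E^{\varphi_k}_xg_k(x_{\rho_k})\le\varepsilon_k^{-1}g_k(x)\le l(x)/k.$$

This proves (c). □

**LEMMA 4.3.** *The function $l=(1+d)I_N$ belongs to $L$.*

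**PROOF.** Property (i) is clear, and (ii) follows from Lemma 3.1. Fix $\theta\in S_0$, $x\in X_*$ and $b$. Under $P^\theta_x$ all rewards are finite. By Lemma 3.1, both $d(x_n)$ and $d_{t-R_n}(x_n)$ are supermartingales. So the numbers $\delta_n=E^\theta_xd(x_n)$ decrease to a limit $\delta$.

Let $K\ge1$ and $t=b+K$. On $\{x_n\in N\}$,

$$R_n+s(x_n)-\max(F,b)-Kl(x_n)\le d_{t-R_n}(x_n)-d(x_n).$$

The right side is nonnegative, whether or not $x_n\in N$. Hence, for every $m$, the lower limit in (iii) is at most $E^\theta_xd_{t-R_m}(x_m)-\delta$. As $K\to\infty$ this tends to $\delta_m-\delta$, by dominated convergence. Let $m\to\infty$. □

**PROOF OF THEOREM 2.1.** In view of Lemma 4.3, only the first assertion remains. Let $l\in L$, and take the objects of Lemma 4.2. Outside $X_*$ there is nothing to prove. Fix $x\in X_*$, and write $E=E^\theta_x$ and $M_n=R_n+s(x_n)$.

At each $z\in X_*$, the policy $\theta$ uses the action of some $\varphi_k$ with finite $w^{\varphi_k}(z)$. Thus $X_*$ is closed under $\theta$, the rewards there are finite, and

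$$c(z)=s(z)-T^{\theta(z)}s(z)\in[0,\infty).$$

By (ii) and Lemma 4.1, $l(x_n)$ is a supermartingale. The definition of $c$ gives

$$s(x)=EM_n+E\sum_{i<n}c(x_i),\tag{4.2}$$

provided the last expectation is finite.

Take $k$ so large that $x\in D_k$. Stop the martingale (3.4) for $\varphi_k$ at $\min(n,\rho_k)$. Since $\theta$ and $\varphi_k$ agree before $\rho_k$,

$$E\sum_{i<\min(n,\rho_k)}c(x_i)+E\big[s(x_n)-w^{\varphi_k}(x_n);\rho_k>n\big]\le\varepsilon l(x).\tag{4.3}$$

By Lemma 4.2(a), $\rho_k\to\infty$ almost surely. Fatou's lemma now gives

$$E\sum_{i\ge0}c(x_i)\le\varepsilon l(x).\tag{4.4}$$

So (4.2) holds. As $x\in X_*$ was arbitrary, we also have $\theta\in S_0$.

By (3.1), $E[R_n+w^{\varphi_k}(x_n);\rho_k>n]=E^{\varphi_k}_x[F;\rho_k>n]$. Together with (4.2) and (4.3), this yields

$$s(x)\le\varepsilon l(x)+E\sum_{i\ge\rho_k}c(x_i)+E^{\varphi_k}_x[F;\rho_k>n]+E[M_n;\rho_k\le n].\tag{4.5}$$

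Fix a real $b$ and $K>0$. Put $F_b=\max(F,b)$, which is integrable, and

$$\Delta_n(K)=E\big(M_n-F_b-Kl(x_n)\big)^+.$$

Since $l(x_n)$ is a nonnegative supermartingale,

$$E[M_n;\rho_k\le n]\le E[F_b;\rho_k\le n]+K\,El(x_{\rho_k})+\Delta_n(K).$$

The payoff $F$ is $P^{\varphi_k}_x$-integrable, so as $n\to\infty$

$$E^{\varphi_k}_x[F;\rho_k>n]\to E[F;\rho_k=\infty]\le E[F_b;\rho_k=\infty].$$

Consequently (4.5) gives

$$s(x)\le\varepsilon l(x)+E\sum_{i\ge\rho_k}c(x_i)+EF_b+K\,El(x_{\rho_k})+\liminf_n\Delta_n(K).$$

Let $k\to\infty$. The second term on the right vanishes by (4.4), and the fourth by Lemma 4.2(c).

It remains to estimate $\Delta_n(K)$. On $\{x_n\in Z\}$ we have $s(x_n)=w^\theta(x_n)$, and therefore $M_n\le E(F_b\mid x_0,\ldots,x_n)$. These conditional expectations converge to $F_b$ in mean. Hence the contribution of $\{x_n\in Z\}$ to $\Delta_n(K)$ tends to zero as $n\to\infty$. The contribution of $\{x_n\in N\}$ is the expectation in (iii). Letting $K\to\infty$, we obtain

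$$s(x)\le\varepsilon l(x)+EF_b.$$

Finally, $EF_b\to w^\theta(x)$ as $b\to-\infty$. □

**PROOF OF THEOREM 2.2.** Each $\varphi\in S$ satisfies $w^\varphi(x)=T^{\varphi(x)}w^\varphi(x)\le Ts(x)$. Thus $s\le Ts$.

Conversely, fix $x$ and $a$ with $r(x,a)>-\infty$. Choose $\varphi\in S$ with $\varphi(x)=a$, and choose $\psi\in S$ satisfying (2.1). Lemma 3.4 with $D=\emptyset$ and Lemma 3.1 give

$$s(x)\ge V(x)\ge T^aw^\psi(x)\ge T^as(x)-\varepsilon(1+d(x)).$$

Let $\varepsilon\to0$. □

**PROOF OF PROPOSITION 2.3.** In the classical case $R_n\to F$ almost surely. So $(R_n-\max(F,b))^+$ tends to zero, and it is dominated by $|b|+\sum_ir^+(x_i,a_i)$. Hence (2.2) implies (iii). If $l\ge s$ on $N$, then (2.2) is immediate.

Suppose that $l\ge e$ on $N$, and let $\theta\in S_0$ and $x\in X_*$. Since $s^+\le u^*$,

$$E^\theta_x\Big[\sum_{i<n}r^+(x_i,a_i)+s^+(x_n)\Big]\le u^*(x).$$

By the definition of $S_0$, the negative rewards then also have a finite expected sum. So $w^\theta$ is finite on $X_*$, and $E^\theta_x|w^\theta(x_n)|\to0$.

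Put $g=s-w^\theta$ on $X_*$. By (3.4), $E^\theta_xg(x_n)$ decreases to a limit $h(x)\le g(x)$, and

$$h(x)=\lim_nE^\theta_xs(x_n)\le e(x).$$

Dominated convergence gives $E^\theta_xh(x_n)=h(x)$, so $E^\theta_x(g-h)(x_n)\to0$. On $N$ we have $(s-l)^+\le|w^\theta|+g-h$. This proves (2.2). □

## 5. Counterexamples

In all three examples the state $0$ is absorbing and has zero reward.

**EXAMPLE 5.1** (Condition 1.1 cannot be confined to $S$). Let $X=\{0,1,2\}$. From each of the states $1,2$ one may move to the other with reward $1$, or to $0$ with reward $0$. Let $F$ be the sum of the rewards if $0$ is reached, and $-\infty$ otherwise. Then (1.1) holds, and $F\le1$ under every stationary policy.

We have $s(1)=s(2)=1$, but $Ts(1)=2$. Moreover, each stationary policy is worth at most $0$ at one of the states $1,2$. So the conclusions of both theorems fail.

**EXAMPLE 5.2** (the weight must grow linearly in $d$). Take numbers $1\le\beta_n\le n$ with $\beta_n/n\to0$, and put $\beta_0=0$. The states are $0$ and $n,n^+,n^-$ for $n\ge1$. At $n$ one may stop, which gives the reward $-\beta_n$ and leads to $0$. Otherwise one moves, with zero reward, to $n^+$ or $n^-$ with equal probabilities. From $n^\pm$ the process moves to $n\pm1$ with reward $\pm1$. Let $F=\liminf R_n$.

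Under every policy the walk started at $n$ is almost surely stopped or absorbed, at a position $\xi$ with $E^\pi_n\xi\le n$, and

$$F=\xi-n-\beta_\xi.$$

Thus $E^\pi_nF\le0$ and $E^\pi_nF^+\le n$, and Condition 1.1 holds. The policy that stops only at $m>n$ is worth $-n\beta_m/m$. Under it the expectation of $(F-t)^+$ is at least $(n/m)(m-n-\beta_m-t)$. Letting $m\to\infty$, we find

$$s(n)=0,\qquad s(n^\pm)=\pm1,\qquad d(n)=n.$$

A stationary policy that stops at $n$ loses $\beta_n$ there. One that never stops loses $n\ge\beta_n$. So every stationary policy loses at least $\beta_n$ at some $n\ge1$.

Given a positive function $f$ with $f(n)/n\to0$, take $\beta_n=\min(n,\max(1,f(n)))$. Then $\inf_n\beta_n/f(n)>0$. Hence for small $\varepsilon$ no stationary policy satisfies $w^\theta\ge s-\varepsilon f(d)$.

For $\beta_n\equiv1$ the rewards are bounded and $l\equiv1$ meets the requirements on the weight in Theorem FS. Thus that theorem becomes false if one merely replaces the general convergence condition by Condition 1.1.

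**EXAMPLE 5.3** (the summand $1$ is needed). From $n\ge1$ one may move to $n+1$ with reward $0$, or to $0$ with reward $-1/n$. Let $F$ be the sum of the rewards if $0$ is reached, and $-1$ otherwise. Then $s=d=0$, and every stationary policy loses at least $1/n$ at some $n\ge1$.

The function $l(n)=1/n$, $l(0)=0$, has properties (i) and (ii) and majorizes both $s$ and $d$. Yet $w^\theta\ge s-\varepsilon l$ is impossible for $\varepsilon<1$. So neither property (iii) nor the summand $1$ in (2.1) can be omitted.
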